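\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\title{Recovering Independence from the Brockwell Transform---A Short Proof for Well-Ordered Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independence is often tested after the variables have been standardized, so one needs to know that standardizing does not erase dependence. Let $Z$ be the Brockwell transform of a real random variable $X$, built from a randomizer $U$ that is independent of $(X,Y)$ and satisfies $P(U>0)=1$ and $P(U\le 1)>0$. A theorem of \citet{wang2024} states that, if the atoms of $X$ are well-ordered by $\le$, then independence of $Z$ and $Y$ implies independence of $X$ and $Y$. We give a short elementary proof, which consists of one identity between indicator functions and one choice of a least atom. As a complement, we show that the well-ordering condition can be dropped when $P(U\le 1)\ge 1/2$, and that the constant $1/2$ cannot be lowered.
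\end{abstract}

\section{Introduction}

Many tests of independence rest on a coefficient that vanishes exactly when the variables are independent. Such a coefficient may need assumptions on the marginal laws. The distance correlation of \citet{szekely2007}, for example, requires finite first moments. A common remedy is to replace each variable by a standardized one, and this is legitimate only if the replacement neither creates nor destroys dependence.

For a real random variable $X$ with distribution function $F$, possibly with atoms, the usual replacement is
\begin{equation}\label{eq:Z}
Z=(1-U)F(X-)+UF(X),
\end{equation}
where the \emph{randomizer} $U$ is independent of $X$. This is the transform of \citet{brockwell2007}, also known as the distributional transform \citep{ruschendorf2009}. Writing $\indep$ for independence, the question is when $Z\indep Y$ forces $X\indep Y$.

For $U$ uniform on $(0,1)$ the answer is classical. Applying the quantile function of $F$ to $Z$ recovers $X$ almost surely \citep[Proposition~2.1]{ruschendorf2009}, so the implication always holds; see \citet[Theorem~2.1 and Corollary~2.4]{bottcher2019}. \citet{cai2022} use the transform to test conditional independence for continuous and for discrete data, and \citet{covington2026} prove identification results on standard Borel spaces, again with uniform randomizers. \citet[Theorem~4]{wang2024} asks only that $P(U>0)=1$ and $P(U\le1)>0$, and assumes that the atoms of $X$ are well-ordered by $\le$. Inversion is then unavailable. When $U>1$, an atom of $X$ is sent into the range of values that belongs to larger $X$, and $X$ need not be a function of $Z$. Wang's proof, the only one we know in this generality, treats the problem as an integral equation for a stochastic kernel. It uses regular conditional distributions, two quantile functions, differentiation along a Vitali relation, a construction of nested intervals, and an induction over the atoms.

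We prove Wang's theorem with none of these tools. The argument applies to well-ordered sets of every order type, and $Y$ may take values in any measurable space.

Throughout, $\ind{\cdot}$ denotes an indicator, $H$ is the distribution function of $U$, and $D_F$ is the countable set of atoms of $X$. For $d\in D_F$ we write
\[
Z_d=F(d-)+U\,[F(d)-F(d-)].
\]
Thus $Z_d$ is a function of $U$ alone, $Z=Z_d$ on $\{X=d\}$, and $Z_d>F(d)$ exactly when $U>1$. Sums over $d$ always run over atoms.

\subsection{Roadmap and Sketches of Proofs}

The main result is Theorem~\ref{thm:main}. Its proof uses only Lemma~\ref{lem:id} and has three steps.
\begin{enumerate}
\item[\textbf{Step 1.}] Up to a null set, the events $\{X\le x\}$ and $\{Z\le F(x)\}$ differ only where an atom $d\le x$ is sent above the level $F(x)$. This is Lemma~\ref{lem:id}.
\item[\textbf{Step 2.}] Consequently, if $Z\indep Y$, the function
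\[
G(x)=P(X\le x,\ Y\in A)-P(X\le x)P(Y\in A)
\]
is, at each $x$, a weighted sum of its own jumps in $(-\infty,x]$.
\item[\textbf{Step 3.}] A first nonzero jump would equal $P(U>1)$ times itself, which is impossible. By well-ordering there are no jumps at all, and then Step~2 gives $G=0$.
\end{enumerate}

Several ideas here are borrowed. Centering at the independent case, evaluating at the level $F(x)$, and isolating the factor $H(1)$ at the leftmost atom all come from \citet{wang2024}. Lemma~\ref{lem:id} is the classical inversion formula with a correction term for $U>1$. The simplification comes from working with $G$ rather than with its density relative to the law of $X$. Nothing has to be differentiated, and the non-atomic part of that law needs no argument of its own. Taking a least element also avoids listing the atoms as an increasing sequence, as in Lemma~1 of \citet{wang2024}. Such a listing does not exist for a well-ordered set like $\{1-1/n:n\ge1\}\cup\{1\}$.

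Corollaries~\ref{cor:pair} and~\ref{cor:cond} recover Wang's two applications. Proposition~\ref{prop:half}, which is not needed for the theorem, finds the values of $H(1)$ for which the well-ordering condition can be omitted.

\section{Preliminary Lemma}

The lemma needs no independence and no condition on the atoms. Its proof is in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:id}
Let $X$ have distribution function $F$, let $U>0$ almost surely, and define $Z$ by~\eqref{eq:Z}. For each $x\in\mathbb{R}$, almost surely,
\begin{equation}\label{eq:id}
\ind{X\le x}-\ind{Z\le F(x)}=\sum_{d\le x}\ind{X=d}\,\ind{Z_d>F(x)}.
\end{equation}
\end{lemma}

\section{Main Result and its Corollaries}

Recall that $D_F$ is well-ordered by $\le$ if each of its nonempty subsets has a least element.

\begin{theorem}[{\citealp[Theorem~4]{wang2024}}]\label{thm:main}
Let $X$ and $U$ be independent real random variables with distribution functions $F$ and $H$, where $H(0)=0$ and $H(1)>0$. Let $Y$ be a random element of a measurable space $(M,\mathcal{F})$ that is conditionally independent of $U$ given $X$. Define $Z$ by~\eqref{eq:Z}. If $D_F$ is well-ordered by $\le$, then
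\[
Z\indep Y\quad\Longrightarrow\quad X\indep Y.
\]
\end{theorem}

\begin{proof}
For Borel $C$ we have $P(U\in C\mid X,Y)=P(U\in C\mid X)=P(U\in C)$, so $U\indep(X,Y)$. Fix $A\in\mathcal{F}$ and put
\[
W=\ind{Y\in A}-P(Y\in A),\qquad G(x)=E\bigl[W\,\ind{X\le x}\bigr].
\]
It suffices to show that $G=0$. The jump of $G$ at an atom $d$ is
\[
c_d=G(d)-G(d-)=E\bigl[W\,\ind{X=d}\bigr].
\]

Multiply~\eqref{eq:id} by $W$ and take expectations. This can be done term by term, because $|W|\le1$ and the events $\{X=d\}$ are disjoint. Since $Z\indep Y$, we have $E[W\,\ind{Z\le F(x)}]=0$. Since $Z_d\indep(X,Y)$, each term on the right factors. Hence
\begin{equation}\label{eq:key}
G(x)=\sum_{d\le x}c_d\,P\bigl(Z_d>F(x)\bigr)\qquad\text{for all }x\in\mathbb{R}.
\end{equation}

Suppose that some $c_d$ is nonzero, and let $a$ be the least atom with $c_a\ne0$. Then~\eqref{eq:key} gives $G(x)=0$ for $x<a$, and $G(a)=c_aP(U>1)$. Therefore
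\[
c_a=G(a)-G(a-)=c_a\bigl(1-H(1)\bigr),
\]
which contradicts $H(1)>0$. So every $c_d$ is zero, and~\eqref{eq:key} gives $G=0$.
\end{proof}

\begin{remark}
Identity~\eqref{eq:key} was derived without the well-ordering condition. If $H(1)=1$, every probability in it is zero, so the theorem holds for all $F$. This is the classical case.
\end{remark}

\begin{corollary}\label{cor:pair}
Let $X,Y,U_X,U_Y$ be real random variables such that $(X,Y)$, $U_X$ and $U_Y$ are mutually independent. Suppose that each of $U_X,U_Y$ is positive almost surely and is at most $1$ with positive probability. Let $Z_X$ and $Z_Y$ be the Brockwell transforms of $X$ and $Y$ with these randomizers.
\begin{enumerate}
\item If $X\indep Y$, then $Z_X\indep Z_Y$.
\item The converse holds if each of $X,Y$ either has its atoms well-ordered by $\le$ or has a randomizer that is at most $1$ almost surely.
\end{enumerate}
\end{corollary}

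\begin{proof}
If $X\indep Y$, then $(X,U_X)\indep(Y,U_Y)$, which gives the first claim. For the second, use Theorem~\ref{thm:main} or the remark twice. Since $U_X\indep(X,Z_Y)$, the relation $Z_X\indep Z_Y$ gives $X\indep Z_Y$. Since $U_Y\indep(Y,X)$, this in turn gives $X\indep Y$.
\end{proof}

In the conditional version the randomizers are uniform, so no condition on the atoms is needed.

\begin{corollary}\label{cor:cond}
Let $(U_1,U_2,U_3)$ be uniform on $(0,1)^3$ and independent of the real random vector $(X_1,X_2,X_3)$. For $i=1,2$, let $F_{i|3}(\cdot\mid t)$ be a regular conditional distribution function of $X_i$ given $X_3=t$, with $F_{i|3}(x\mid t)$ and $F_{i|3}(x-\mid t)$ Borel in $(x,t)$, and put
\[
Z_{i|3}=(1-U_i)F_{i|3}(X_i-\mid X_3)+U_iF_{i|3}(X_i\mid X_3).
\]
Let $Z_3$ be the Brockwell transform of $X_3$ with randomizer $U_3$. Then $X_1$ and $X_2$ are conditionally independent given $X_3$ if and only if $Z_{1|3}$, $Z_{2|3}$ and $Z_3$ are mutually independent.
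\end{corollary}

\begin{proof}
A Brockwell transform with an independent uniform randomizer is uniform on $(0,1)$ \citep[Proposition~2.1]{ruschendorf2009}. So both coordinates of $V=(Z_{1|3},Z_{2|3})$ are uniform, conditionally on $X_3$ and hence unconditionally. Apply Corollary~\ref{cor:pair} under the conditional law given $X_3=t$. It shows that $X_1\indep X_2$ given $X_3$ if and only if, for almost every $t$, the conditional law of $V$ is uniform on $(0,1)^2$. This is equivalent to the two conditions $Z_{1|3}\indep Z_{2|3}$ and $V\indep X_3$.

Finally, $U_3\indep(X_3,V)$. Hence $V\indep X_3$ implies $V\indep Z_3$, and the converse holds by the remark after Theorem~\ref{thm:main}.
\end{proof}

The last result is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:half}
Keep all assumptions of Theorem~\ref{thm:main} except the well-ordering of $D_F$.
\begin{enumerate}
\item If $H(1)\ge1/2$, then $Z\indep Y$ implies $X\indep Y$.
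\item For each $q\in(0,1/2)$ there is an example with $H(1)=q$ in which $Z\indep Y$, but $X$ and $Y$ are dependent. In it, $U$ is uniform on $(0,1/q)$, $Y$ is binary, and the atoms of $X$ form a decreasing sequence.
\end{enumerate}
\end{proposition}

\begin{remark}
\citet{wang2024} also asserts, in Section~1.1 and in the remark after Theorem~4, a version for atoms well-ordered by $\ge$, obtained by passing to $-X$. The second claim shows that this version fails for the transform~\eqref{eq:Z} of $X$. The reason is that reflection changes the randomizer: the transform of $-X$ is one minus the transform of $X$ with randomizer $1-U$.
\end{remark}

\begin{appendices}

\section{Proof of Lemma~\ref{lem:id}}\label{app:lem}

\begin{proof}
The left side of~\eqref{eq:id} equals
\[
\ind{X\le x,\ Z>F(x)}-\ind{X>x,\ Z\le F(x)}.
\]
If $X\le x$ and $X\notin D_F$, then $Z=F(X)\le F(x)$. So the first indicator equals the right side of~\eqref{eq:id}.

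The second indicator vanishes almost surely. Indeed, if $X>x$, $Z\le F(x)$ and $U>0$, then
\[
0\ge Z-F(x)=[F(X-)-F(x)]+U\,[F(X)-F(X-)].
\]
Both brackets are nonnegative, so both are zero and $F(X)=F(x)$. But the set $\{y>x:F(y)=F(x)\}$ is a countable union of intervals $(x,y]$ with $F(y)=F(x)$, so $X$ belongs to it with probability zero.
\end{proof}

\section{Proof of Proposition~\ref{prop:half}}\label{app:prop}

\begin{proof}
For the first claim we use the notation of the proof of Theorem~\ref{thm:main}, and note that $\sum_d|c_d|\le1$. For an atom $a$, let
\[
J_a=\{z: F(x)<z\le F(a)\text{ for all }x<a\}.
\]
These intervals are pairwise disjoint. Subtract~\eqref{eq:key} at $x<a$ from~\eqref{eq:key} at $a$, and let $x\uparrow a$. Dominated convergence gives
\[
H(1)\,c_a=-\sum_{d<a}c_d\,P(Z_d\in J_a).
\]
If $d<a$ and $Z_d\in J_a$, then $Z_d>F(d)$, so $U>1$. Hence $\sum_{a>d}P(Z_d\in J_a)\le1-H(1)$. Fix an atom $b$, take absolute values in the last display, and sum over atoms $a\le b$:
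\[
H(1)\sum_{a\le b}|c_a|\le\bigl(1-H(1)\bigr)\sum_{d<b}|c_d|\le H(1)\sum_{d<b}|c_d|.
\]
Thus $c_b=0$ for every atom $b$, and~\eqref{eq:key} gives $G=0$.

For the second claim put $r=q/(1-q)\in(0,1)$. Let $X$ have density $1$ on $(r,1)$ and mass $(1-r)r^n$ at $r^n$ for each $n\ge1$. Define $\varphi=q$ on $(r,1)$ and $\varphi(r^n)=(-1)^n$ for $n\ge1$. Let $Y\in\{0,1\}$ satisfy
\[
P(Y=1\mid X)=\frac{1+\varphi(X)}2,
\]
and let $U$ be uniform on $(0,1/q)$ and independent of $(X,Y)$. Since $\varphi(X)$ is not almost surely constant, $X$ and $Y$ are dependent.

On $\{r<X<1\}$ we have $Z=X$. On $\{X=r^n\}$ we have $Z=r^{n+1}+(1-r)r^nU$. As $1/q=(1+r)/r$, this variable is uniform on $(r^{n+1},r^{n-1})$, an interval of length $P(X=r^n)/q$. So for every Borel set $B$,
\[
E\bigl[\varphi(X)\,\ind{Z\in B}\bigr]
=q\int_B\Bigl(\ind{r<z<1}+\sum_{n\ge1}(-1)^n\,\ind{r^{n+1}<z<r^{n-1}}\Bigr)dz.
\]
Almost every $z\in(0,1)$ lies in exactly two of these intervals, and they carry opposite signs. The integral is therefore zero, and $P(Y=1,\ Z\in B)=\frac12P(Z\in B)$ for all $B$. Hence $Z\indep Y$.
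\end{proof}

\end{appendices}

\begin{thebibliography}{}

\bibitem[B\"ottcher(2019)]{bottcher2019}
B\"ottcher, B. (2019).
\newblock Copula versions of distance multivariance and dHSIC via the distributional transform -- a general approach to construct invariant dependence measures.
\newblock arXiv:1912.01388.

\bibitem[Brockwell(2007)]{brockwell2007}
Brockwell, A. (2007).
\newblock Universal residuals: A multivariate transformation.
\newblock {\em Statistics \& Probability Letters}, 77(14):1473--1478.

\bibitem[Cai et~al.(2022)]{cai2022}
Cai, Z., Li, R., and Zhang, Y. (2022).
\newblock A distribution free conditional independence test with applications to causal discovery.
\newblock {\em Journal of Machine Learning Research}, 23(85):1--41.

\bibitem[Covington and Miller(2026)]{covington2026}
Covington, C.~T. and Miller, J.~W. (2026).
\newblock Order invariance of the generalized Rosenblatt transform on standard Borel spaces.
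\newblock arXiv:2610.38818.

\bibitem[R\"uschendorf(2009)]{ruschendorf2009}
R\"uschendorf, L. (2009).
\newblock On the distributional transform, Sklar's theorem, and the empirical copula process.
\newblock {\em Journal of Statistical Planning and Inference}, 139(11):3921--3927.

\bibitem[Sz\'ekely et~al.(2007)]{szekely2007}
Sz\'ekely, G.~J., Rizzo, M.~L., and Bakirov, N.~K. (2007).
\newblock Measuring and testing dependence by correlation of distances.
\newblock {\em The Annals of Statistics}, 35(6):2769--2794.

\bibitem[Wang(2024)]{wang2024}
Wang, X. (2024).
\newblock Statistical independence and the Brockwell transform---from an integral equation perspective.
\newblock arXiv:2404.07558.

\end{thebibliography}
\end{document}
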